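# Minimax Grouping of Correlated Variables over $\ell_1$ Balls via Weighted Fusion

Claude

*Autonomous unpublished manuscript*

**Summary.** A regression method has a grouping effect if it gives nearly equal coefficients to highly correlated predictors. The elastic net bounds the difference by a multiple of $\sqrt{1-|\rho|}$. We determine how much grouping any estimator can deliver at a given in-sample prediction error. The worst case is taken over normalized designs with $p$ columns and coefficient vectors of $\ell_1$ norm at most $R$.

All signed differences can be held below $LR(1-|\rho|)$ at a squared bias of at most $\frac23R^2(1+\log p)/L$. The constant $2/3$ is sharp when $p$ and $L/\log p$ tend to infinity. We also find, up to an absolute constant, the cost of every bound that is convex in the distance between predictors.

Finally, for designs without exact duplicates, we give explicit weights for quadratic weighted fusion, at most $2p$ of them nonzero. When $R$ exceeds a multiple of the noise level $\sigma\sqrt{\log p}$, this estimator keeps the design-free prediction rate of the lasso. With high probability it also attains the best $L$ up to a factor of order $\log^2p$.

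**Keywords:** Elastic net; Graph spanner; Grouping effect; Minimax risk; Multicollinearity; Weighted fusion

## 1 Introduction

Our setting is the linear model

$$\mathbf y=\mathbf X\beta^*+\epsilon,\qquad \epsilon\sim N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

with a fixed $n\times p$ design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$, $n\ge3$ and $p\ge2$. Each predictor is centered and has unit norm. Put $\rho_{ij}=\mathbf x_i^T\mathbf x_j$, let $s_{ij}$ be its sign (with $s_{ij}=1$ if $\rho_{ij}=0$), and write

$$d_{ij}=\|\mathbf x_i-s_{ij}\mathbf x_j\|=\sqrt{2(1-|\rho_{ij}|)}.$$

If $\|\beta^*\|_1\le R$, the lasso (Tibshirani, 1996) has squared prediction error $O(\sigma R\sqrt{\log p})$ on every design (Bühlmann and van de Geer, 2011). However, it may keep one of two nearly identical predictors and discard the other. Zou and Hastie (2005) added a ridge penalty $\lambda_2\|\beta\|^2$ and proved that, for coefficients of equal sign,

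$$|\hat\beta_i-\hat\beta_j|\le\frac{\|\mathbf y\|}{\lambda_2}\sqrt{2(1-\rho_{ij})}.\tag{2}$$

Daye and Jeng (2007) objected that (2) is weak and that the ridge term causes bias. They proposed weighted fusion,

$$\hat\beta=\arg\min_\beta\ \|\mathbf y-\mathbf X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2J(\beta),\qquad J(\beta)=\frac1p\sum_{i<j}w_{ij}(\beta_i-s_{ij}\beta_j)^2,\tag{3}$$

with the weights

$$w_{ij}=\frac{|\rho_{ij}|^\gamma}{1-|\rho_{ij}|}.\tag{4}$$

Many related penalties have followed, among them those of Bondell and Reich (2008) and Tutz and Ulbricht (2009). The theory known to us leaves three gaps.

1. Extensions of (2) keep the square root (Zhou, 2013; Tomo, 2024). Ordered weighted $\ell_1$ penalties give exact ties when $\|\mathbf y\|d_{ij}$ is below the smallest gap between their weights (Figueiredo and Nowak, 2014). That gap is at most $1/(p-1)$ times the largest weight.

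2. Guarantees for graph penalties depend on how well $\beta^*$ agrees with the graph (Hebiri and van de Geer, 2011; Huang et al., 2011; Li et al., 2020). They say little when only one member of a correlated group is active.

3. Each result concerns a particular family of estimators. None says how much grouping is compatible with accurate prediction.

In this paper we answer the last question for $\ell_1$-bounded coefficients, in the worst case over designs. The square root in (2) can be removed at the cost of a factor $\log p$, and no estimator avoids that factor. The critical weight is $1/(1-|\rho|)$, which is exactly the singularity in (4).

The weights (4) themselves do not deliver this grouping. We show that (3) does deliver it, up to further logarithms, once the weights are multiplied by a count of near duplicates and restricted to a sparse graph. No agreement between $\beta^*$ and the correlations is assumed.

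Section 2 defines and evaluates the price of grouping. Section 3 constructs the new weights, and Section 4 treats computation. Section 5 compares other penalties. All proofs are in the Appendix.

## 2 The price of grouping

### 2.1 Definition

A *modulus* is a convex function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. It is continuous and increasing, and $\omega(a)+\omega(b)\le\omega(a+b)$. Let

$$\mathcal G(\omega)=\{\beta:\ |\beta_i-s_{ij}\beta_j|\le\omega(d_{ij})\text{ for all }i,j\}.$$

The *price* of $\omega$ is

$$b_p(\omega)=\sup_{\mathbf X}\ \sup_{\|\beta^*\|_1\le1}\ \inf_{\beta\in\mathcal G(\omega)}\|\mathbf X(\beta-\beta^*)\|,$$

where $\mathbf X$ ranges over all designs with $p$ columns. Our bounds hold for every fixed $n\ge3$.

By scaling, an estimator with values in $\mathcal G(R\omega)$ has worst-case error at least $Rb_p(\omega)$ over $\|\beta^*\|_1\le R$. This is true however it is computed or tuned.

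### 2.2 Grouping effect

The modulus $\omega(d)=Ld^2/2$ gives the requirement

$$|\beta_i-s_{ij}\beta_j|\le LR\,(1-|\rho_{ij}|)\quad\text{for all }i,j.\tag{5}$$

Imposing it directly gives an $L_\infty$ version of weighted fusion, which is a convex quadratic program:

$$\hat\beta^\infty=\arg\min\{\|\mathbf y-\mathbf X\beta\|^2:\ \|\beta\|_1\le R\text{ and (5) holds}\}.\tag{6}$$

Let $H_p=\sum_{u=1}^p1/u\le1+\log p$.

**Theorem 1.** *(a) Let $L,R>0$. For every design and every $\beta^*$ with $\|\beta^*\|_1\le R$, some $\beta^\circ$ that is feasible in (6) has $\|\mathbf X(\beta^\circ-\beta^*)\|^2\le2H_pR^2/(3L)$. Moreover,*

$$E\|\mathbf X(\hat\beta^\infty-\beta^*)\|^2\le\frac{2H_p}{3L}R^2+2\sigma R\sqrt{2\log(2p)}.\tag{7}$$

*(b) Let $p\to\infty$ and $L/\log p\to\infty$. There are designs of rank two on which, for $\beta^*=(R,0,\dots,0)$, every vector $\beta$ satisfying (5) has*

$$\|\mathbf X(\beta-\beta^*)\|^2\ge(1-o(1))\frac{2\log p}{3L}R^2.$$

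**Remark 1:** The second term of (7) is the usual bound for the constrained lasso. With $L=R\sqrt{\log p}/\sigma$, the first term has the same order. Grouping that is linear in $1-|\rho|$ is therefore available on every design at that rate.

**Remark 2:** Part (b) is deterministic and places no bound on the norm of $\beta$. It applies to any estimator, on the event that it satisfies (5).

**Remark 3:** Under (5), variable $j$ is selected whenever $|\hat\beta_i|>LR(1-|\rho_{ij}|)$ for some $i$. Suppose a bias of $hR$ is tolerated, and $k$ variables share an estimated effect of order $R$. All of them are then selected once $1-|\rho|\lesssim h^2/(k\log p)$ within the group. A square-root bound of the same price needs $1-|\rho|\lesssim h^2/k^2$.

### 2.3 Determining the weights

The price of a general modulus is governed by a one-dimensional quantity,

$$\Lambda_p(\omega)=\max\Big\{\sum_{u=1}^p\delta_u:\ \delta_u\ge0,\ \sum_{u=1}^pu\,\omega(\delta_u)\le1\Big\}.$$

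To interpret it, place predictors in a chain with gaps $\delta_u$. Let the coefficients fall to zero along the chain as fast as $\omega$ allows. Their sum is $\sum u\,\omega(\delta_u)$, so $\Lambda_p$ is the length of the longest chain that holds at most one unit of coefficient mass.

**Theorem 2.** *Let $\omega$ be a modulus.*

*(a) For every $p\ge2$,*

$$\tfrac1{17}\min\{\Lambda_p(\omega),1\}\le b_p(\omega)\le\min\{\Lambda_p(\omega),1\}.$$

*(b) If $\int_0^1t\,dt/\omega(t)<\infty$, then $\sup_pb_p(L\omega)\to0$ as $L\to\infty$. Otherwise $\sup_pb_p(L\omega)\ge1/17$ for every $L$.*

**Remark 1:** Write the constraint as $w(|\rho_{ij}|)\,|\beta_i-s_{ij}\beta_j|\le L$, where $w(|\rho_{ij}|)=1/\omega(d_{ij})$. The integral in (b) equals $\int_{1/2}^1w(\rho)\,d\rho$. Thus such a weight can be enforced at a small price, uniformly in $p$, exactly when it is integrable.

**Remark 2:** Consider $w=(1-|\rho|)^{-a}$ with $a\ge1/2$, at a fixed small price. For $a<1$, $L$ need not grow with $p$; for example, $\Lambda_p(Ld)=1/L$. For $a=1$ it must grow like $\log p$, since $\Lambda_p(Ld^2/2)=\sqrt{2H_p/L}$. For $a>1$, a chain with equal gaps shows that it must grow at least like $p^{2a-2}$.

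### 2.4 Dense coefficients

The improvement over (2) comes from sparsity. Let $b_{p,q}$ denote the price when the $\ell_1$ ball is replaced by the unit $\ell_q$ ball.

**Theorem 3.** *Let $1<q\le2$, $\kappa\ge1$, $\omega(d)=Ld^\kappa$ and $\kappa_q=(q+1)/(2q-1)$.*

*(a) If $\kappa<\kappa_q$, or if $(q,\kappa)=(2,1)$, then $\sup_pb_{p,q}(\omega)\le CL^{-1/\kappa}$, where $C$ depends only on $q$ and $\kappa$.*

*(b) If $\kappa>\kappa_q$, then $\sup_pb_{p,q}(\omega)\ge1/10$ for every $L$.*

**Remark:** Since $\kappa_2=1$, the exponent in (2) is the best one that holds uniformly in $p$ over the $\ell_2$ ball. The critical exponent rises to $2$ as $q$ decreases to $1$.

## 3 Weighted fusion on a sparse graph

### 3.1 Definition

Estimator (6) has $O(p^2)$ constraints. We now obtain almost the same grouping from the quadratic penalty (3), with weights that do not depend on $\mathbf y$. Assume $|\rho_{ij}|<1$ for $i\ne j$. Fix a resolution $h\in(0,1/2]$ and put

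$$K=\frac{\log(2p)}h,\qquad m=\lceil\log_2p\rceil,\qquad N_i=\sum_{j=1}^p\big(e^{-K\|\mathbf x_i-\mathbf x_j\|}+e^{-K\|\mathbf x_i+\mathbf x_j\|}\big).$$

The number $N_i$ is a smoothed count of the near duplicates of $\mathbf x_i$.

Go through the pairs with $d_{ij}\le1/K$ in increasing order of $d_{ij}$. Keep a pair as an edge unless it is already joined by a path of at most $2m-1$ kept edges. This is a version of the greedy spanner of Althöfer et al. (1993). Set

$$w_{ij}=\frac{\min(N_i,N_j)}{1-|\rho_{ij}|}\ \text{ for kept pairs},\qquad w_{ij}=0\ \text{ otherwise}.\tag{8}$$

### 3.2 Prediction and grouping effect

**Theorem 4.** *Assume $|\rho_{ij}|<1$ for $i\ne j$, and let $0<h\le1/2$. At most $2p$ of the weights (8) are nonzero. Suppose $\|\beta^*\|_1\le R$, and take*

$$\lambda_1=h^2R,\qquad\lambda_2=\frac{ph^2}{24K^2}.$$

*On the event $4\|\mathbf X^T\epsilon\|_\infty\le\lambda_1$, every minimizer of (3) with these weights satisfies*

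$$\|\mathbf X(\hat\beta-\beta^*)\|\le2hR,\qquad\|\hat\beta\|_1\le7R,$$

*and, for all pairs $i,j$,*

$$|\hat\beta_i-s_{ij}\hat\beta_j|\le\frac{980\,m\log^2(2p)}{h^2}\,R\,(1-|\rho_{ij}|).\tag{9}$$

**Remark 1:** Take $h^2=4\sigma\sqrt{2\log(2p/\eta)}/R$, provided this is at most $1/4$. The event then has probability at least $1-\eta$, and the squared error is at most $16\sigma R\sqrt{2\log(2p/\eta)}$.

**Remark 2:** For small $h$, Theorem 2 shows that an error of $2hR$ on all designs forces $L\gtrsim h^{-2}\log p$ in (5). Hence (9) is optimal among all estimators up to a factor of order $\log^2p$.

## 4 Algorithms

### 4.1 Weighted fusion

Each step of the graph construction is a breadth-first search over at most $2p$ edges. The weights (8) therefore cost $O(np^2+p^3)$ operations.

As in Daye and Jeng (2007), problem (3) is a lasso on augmented data. Here each edge adds one row with two nonzero entries, so no Cholesky factor is needed.

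### 4.2 Fusing a given estimate

Grouping can also be added after any fit. The next result does this without selecting variables that are far from those already chosen.

**Theorem 5.** *Let $\omega$ be a modulus with $\Lambda_p(\omega)<h\le1/4$. For every design there is a $p\times p$ matrix $\mathbf F$ such that, for every $\tilde\beta\in\mathbb R^p$, the vector $\hat\beta=\mathbf F\tilde\beta$ satisfies*

$$|\hat\beta_i-s_{ij}\hat\beta_j|\le\|\tilde\beta\|_1\,\omega(d_{ij}),\qquad\|\mathbf X(\hat\beta-\tilde\beta)\|\le h\|\tilde\beta\|_1,\qquad\|\hat\beta\|_1\le\|\tilde\beta\|_1.$$

*If $\hat\beta_j\ne0$, then $d_{jk}<h$ for some $k$ with $\tilde\beta_k\neq0$. Each column of $\mathbf F$ is found by one shortest-path computation on $2p$ vertices.*

**Remark:** The first estimate may be a lasso or a best subset fit, and $R$ need not be known. For $\omega(d)=Ld^2/2$, any $h\le 1/4$ with $h^2>2H_p/L$ is allowed. This threshold is three times the bound of Theorem 1.

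## 5 Comparison with other penalties

Coordinatewise convex penalties, including the elastic net, cannot improve the exponent in (2). With the original weights (4), accurate prediction can exclude grouping altogether when $p$ is large. An infinite weight is read below as an equality constraint.

**Theorem 6.** *(a) Let $P:\mathbb R\to\mathbb R$ be convex. There are two-column designs with $\rho_{12}\uparrow1$, and bounded responses, for which the minimizer of $\|\mathbf y-\mathbf X\beta\|^2+\sum_jP(\beta_j)$ has $\hat\beta_1-\hat\beta_2=\sqrt{2(1-\rho_{12})}$.*

*(b) Fix $n\ge5$, $\gamma>0$ and $\rho\in(0,1)$. There are designs with $p\to\infty$ and $\rho_{12}=\rho$ that have the following property for $\mathbf y=\mathbf x_1+\mathbf x_3$. If (3) with weights (4) is tuned in any way such that $\|\mathbf y-\mathbf X\hat\beta\|\le1/4$, then $\liminf_p|\hat\beta_1-\hat\beta_2|\ge3/4$.*

Exponents below the critical one can be reached by a penalty that does not involve the correlations, provided it couples the coordinates. For $0<\tau\le1/2$, consider the Lorentz (1950) norm

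$$\Omega(\beta)=\Big(\sum_{u=1}^pu^{-\tau}|\beta|_{(u)}^{1+\tau}\Big)^{1/(1+\tau)},$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$ are the sorted magnitudes. The use of sorting to induce grouping goes back to Bondell and Reich (2008).

**Theorem 7.** *Let $\hat\beta$ minimize $\|\mathbf y-\mathbf X\beta\|^2+\lambda\|\beta\|_1+\lambda\Omega(\beta)$, with $\lambda>0$. Put $M=\|\hat\beta\|_1$ and $T_{ij}=4\|\mathbf y\|d_{ij}/(\tau\lambda)$. For every design and response, if $B=\max(|\hat\beta_i|,|\hat\beta_j|)>0$, then*

$$|\hat\beta_i-s_{ij}\hat\beta_j|\le\min\big\{M\,T_{ij}^{2/(1+2\tau)},\ \ B\,(M/B)^{2\tau}\,T_{ij}\big\}.$$

*If $\lambda\ge4\|\mathbf X^T\epsilon\|_\infty$, then also $\|\mathbf X(\hat\beta-\beta^*)\|^2\le\frac52\lambda\|\beta^*\|_1$ and $M\le5\|\beta^*\|_1$.*

**Remark:** The first bound has order $(1-|\rho|)^{1/(1+2\tau)}$. The second controls the relative difference, which matters when a large group makes each coefficient small.

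## 6 Discussion

Over $\ell_1$ balls, the critical grouping effect is linear in $1-|\rho|$, and its exact worst-case price is logarithmic in $p$. The singularity chosen by Daye and Jeng (2007) is thus the right one. In a quadratic penalty it becomes nearly optimal after a correction for redundancy and a thinning of the graph.

Our results concern in-sample prediction and worst-case designs, and a particular design may allow much stronger grouping. We make no claim about recovering the support of $\beta^*$, and we have not studied the estimators numerically. The constant in (9) is not optimized. We do not know whether quadratic fusion can avoid the extra factor $\log^2p$.

## 7 Appendix

### 7.1 Two lemmas

The first lemma reduces upper bounds to one dimension.

**Lemma 1.** *Let $\|\mathbf v\|=1$ and $g=\mathbf X^T\mathbf v$. For $\theta\in[0,\|g\|_\infty]$, put*

$$a_u=(|g|_{(u)}-\theta)_+,\quad a_{p+1}=0,\quad\delta_u=a_u-a_{u+1},\quad A_u=a_1+\dots+a_u.$$

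*There is a $\beta\in\mathcal G(\omega)$ with*

$$\|\beta\|_1=\sum_uu\,\omega(\delta_u),\qquad g^T\beta=\theta\|\beta\|_1+\sum_uA_u\,\omega(\delta_u).$$

*Proof.* If $|g_j|$ has rank $t$, set $\beta_j=\operatorname{sgn}(g_j)\sum_{u\ge t}\omega(\delta_u)$. This vanishes when $|g_j|\le\theta$. Both identities follow by changing the order of summation.

Let $i,j$ have ranks $t<t'$, and note that $|g_i-s_{ij}g_j|\le d_{ij}$. If $g_i$ and $s_{ij}g_j$ have the same sign, superadditivity gives

$$|\beta_i-s_{ij}\beta_j|=\sum_{t\le u<t'}\omega(\delta_u)\le\omega(a_t-a_{t'})\le\omega(|g_i|-|g_j|)\le\omega(d_{ij}).$$

Otherwise the difference is at most $\omega(a_t)+\omega(a_{t'})\le\omega(|g_i|+|g_j|)\le\omega(d_{ij})$. □

We combine the lemma with the following consequence of projection onto a closed convex set. If $\mathcal C$ is a nonempty polyhedron and $\mathbf X\beta^*\notin\mathbf X\mathcal C$, there is a unit vector $\mathbf v$ such that, with $g=\mathbf X^T\mathbf v$,

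$$\operatorname{dist}(\mathbf X\beta^*,\mathbf X\mathcal C)\le g^T\beta^*-g^T\beta\quad\text{for all }\beta\in\mathcal C.\tag{10}$$

Take $\mathcal C=\mathcal G(\omega)\cap\{\|\beta\|_1\le1\}$ and $\|\beta^*\|_1\le1$. The sum $\sum u\,\omega(\delta_u)$ is continuous in $\theta$ and vanishes at $\theta=\|g\|_\infty$. If it is at most $1$ at $\theta=0$, choose $\theta=0$. Otherwise choose $\theta$ to make it equal to $1$.

In both cases the vector of Lemma 1 lies in $\mathcal C$, and $\theta\|\beta\|_1=\theta$. Since $g^T\beta^*\le\theta+a_1$, we obtain

$$\operatorname{dist}(\mathbf X\beta^*,\mathbf X\mathcal C)\le a_1-\sum_uA_u\,\omega(\delta_u),\qquad\text{with }\sum_uu\,\omega(\delta_u)\le1.\tag{11}$$

Lower bounds come from predictors on an arc. The argument is the easy half of Kantorovich duality on a line.

**Lemma 2.** *Let $1\ge a_1\ge\dots\ge a_p=0$ and $\delta_u=a_u-a_{u+1}$ for $u<p$. Put $\mathbf x_u=\mathbf e_1\cos a_u+\mathbf e_2\sin a_u$, where $\mathbf e_1,\mathbf e_2$ are centered and orthonormal. Let $\theta\in[0,a_1]$ solve $\sum_u\sin(a_u-\theta)=0$. Put $g_u=\sin(a_u-\theta)$ and $S_u=g_1+\dots+g_u$. Then, for all $\beta^*$ and all $\beta\in\mathcal G(\omega)$,*

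$$\|\mathbf X(\beta-\beta^*)\|\ge g^T\beta^*-\sum_{u<p}S_u\,\omega(\delta_u).$$

*Proof.* We have $g=\mathbf X^T\mathbf v$ for the unit vector $\mathbf v=\mathbf e_2\cos\theta-\mathbf e_1\sin\theta$. The $g_u$ are nonincreasing and sum to zero, so $S_u\ge0$ and $S_p=0$. All correlations are positive, and $d_{u,u+1}\le\delta_u$. Summation by parts gives

$$g^T\beta=\sum_{u<p}S_u(\beta_u-\beta_{u+1})\le\sum_{u<p}S_u\,\omega(\delta_u).$$

Finally, $\|\mathbf X(\beta-\beta^*)\|\ge g^T(\beta^*-\beta)$. □

### 7.2 Proof of Theorem 1

For the deterministic claims, scale to $R=1$ and let $\omega(d)=Ld^2/2$.

(a) In (11) we have $A_u\ge ua_u$ and

$$\sum_u\sqrt{a_u}\,\delta_u\ge\int_0^{a_1}\sqrt t\,dt=\tfrac23a_1^{3/2}.$$

By the Cauchy–Schwarz inequality,

$$\sum_uA_u\,\omega(\delta_u)\ge\frac L2\sum_uua_u\delta_u^2\ge\frac L{2H_p}\Big(\sum_u\sqrt{a_u}\,\delta_u\Big)^2\ge\frac{2L}{9H_p}a_1^3.$$

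The maximum of $a-2La^3/(9H_p)$ over $a\ge0$ is $\sqrt{2H_p/(3L)}$. This gives $\beta^\circ$.

For general $R$, comparing $\hat\beta^\infty$ with $\beta^\circ$ in (6) yields

$$\|\mathbf X(\hat\beta^\infty-\beta^*)\|^2\le\|\mathbf X(\beta^\circ-\beta^*)\|^2+2R\|\mathbf X^T\epsilon\|_\infty-2\epsilon^T\mathbf X\beta^\circ.$$

The last term has mean zero, and $E\|\mathbf X^T\epsilon\|_\infty\le\sigma\sqrt{2\log(2p)}$. This proves (7).

(b) Fix $\eta>0$. On $[0,1]$ define

$$\psi(t)=\frac{(1-t+\eta)^{2/3}-\eta^{2/3}}{c_\eta},\qquad c_\eta=(1+\eta)^{2/3}-\eta^{2/3}.$$

The function $\psi$ decreases from $1$ to $0$. It satisfies $\psi\,\psi'^2\le4/(9c_\eta^3)$, and $C=\sup|\psi'|$ is finite. Apply Lemma 2 with

$$a_u=\ell\,\psi(t_u),\qquad t_u=\frac{\log u}{\log p},\qquad\ell=\sqrt{\frac{3\log p}{2L}}\to0.$$

Since $g_k\le a_k$ and $\sum_{k\le u}\log(u/k)\le u$,

$$S_u\le\sum_{k\le u}a_k\le u\ell\Big(\psi(t_u)+\frac C{\log p}\Big).\tag{12}$$

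Taking $u=p$ gives

$$\tan\theta=\frac{\sum\sin a_u}{\sum\cos a_u}\le\frac{C\ell}{\cos\ell\,\log p}.$$

Hence $g_1=\sin(\ell-\theta)=(1-o(1))\ell$.

Next, $t_{u+1}-t_u\le1/(u\log p)$, so the Cauchy–Schwarz inequality gives

$$\delta_u^2\le\frac{\ell^2}{u\log p}\int_{t_u}^{t_{u+1}}\psi'^2.$$

On this interval $\psi(t_u)\le\psi(t)+C/\log p$. Together with (12), this yields

$$\sum_{u<p}S_u\,\omega(\delta_u)\le\frac{L\ell^3}{2\log p}\int_0^1\psi'^2\Big(\psi+\frac{2C}{\log p}\Big)\le\ell\Big(\frac1{3c_\eta^3}+o(1)\Big).$$

By Lemma 2, the error is at least $\ell\,\{1-1/(3c_\eta^3)-o(1)\}$. Now let $\eta\to0$ sufficiently slowly. The bound becomes $(2/3-o(1))\ell$, whose square is $(1-o(1))\,2\log p/(3L)$. □

### 7.3 Proof of Theorem 2

(a) In (11), $a_1=\sum\delta_u\le\Lambda_p$. The choice $\beta=0$ shows that $b_p\le1$.

For the lower bound, take a maximizer in the definition of $\Lambda_p$. Arrange it in decreasing order, which preserves feasibility. Drop its last term, leaving a sum of at least $\Lambda_p/2$. Multiply the remaining terms by a factor of at most $1/2$ so that they sum to $a_1=\min(\Lambda_p,1)/4$. By convexity, $\sum u\,\omega(\delta_u)\le1/2$.

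Use these gaps in Lemma 2. Because they decrease, $a_u+a_{p+1-u}\le a_1$. Pairing terms gives $\sum\sin(a_u-a_1/2)\le0$, so $\theta\le a_1/2$ and $g_1\ge\sin(a_1/2)$. Also $S_u\le ug_1$. With $\beta^*=(1,0,\dots,0)$ we get

$$b_p\ge\tfrac12g_1\ge\tfrac12\sin\big(\min(\Lambda_p,1)/8\big)\ge\min(\Lambda_p,1)/17.$$

(b) The function $\nu(t)=t/\omega(t)$ is continuous and nonincreasing. Suppose $I=\int_0^1\nu<\infty$. Let $L>\nu(1)^2$ and $\sum uL\omega(\delta_u)\le1$, and ignore zero gaps.

The gaps with $\nu(\delta_u)<u\sqrt L$ satisfy $\delta_u\le u\sqrt L\,\omega(\delta_u)$, so they sum to at most $L^{-1/2}$. Every other gap is at most the length of $\{t\in(0,1]:\nu(t)\ge u\sqrt L\}$, and these lengths sum to at most $IL^{-1/2}$. Thus $\Lambda_p(L\omega)\le(1+I)L^{-1/2}$ for all $p$.

Suppose instead that $I=\infty$. Define $\delta_u$ by $\{t\in(0,1]:\nu(t)\ge2Lu\}=(0,\delta_u]$. Then

$$\sum_u\delta_u=\int_0^1\lfloor\nu/(2L)\rfloor=\infty,\qquad uL\omega(\delta_u)\le\delta_u/2.$$

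Stop at the first partial sum that reaches $1$. It is at most $2$, so these gaps are feasible. Hence $\Lambda_p(L\omega)\ge1$ for all large $p$. Part (a) completes the proof in both cases. □

### 7.4 Proof of Theorem 3

Let $q'=q/(q-1)$. Note that $q'(2-\kappa)-(\kappa+1)$ has the same sign as $\kappa_q-\kappa$.

(a) Apply (10) with $\mathcal C=\mathcal G(\omega)$, using $g^T\beta^*\le\|g\|_{q'}$. If $(q,\kappa)=(2,1)$, then $Lg\in\mathcal G(\omega)$, and the distance is at most $\|g\|-L\|g\|^2\le1/(4L)$.

If $\kappa<\kappa_q$, apply Lemma 1 with $\theta=0$, and put $Q=\sum_uua_u\delta_u^\kappa$. The distance is at most $\|a\|_{q'}-LQ$. Since $1\le\kappa<2$, Hölder's inequality gives, for each $k$,

$$\frac\kappa{\kappa+1}a_k^{1+1/\kappa}\le\sum_{u\ge k}a_u^{1/\kappa}\delta_u=\sum_{u\ge k}(ua_u\delta_u^\kappa)^{1/\kappa}u^{-1/\kappa}\le CQ^{1/\kappa}k^{(\kappa-2)/\kappa}.$$

So $a_k\le CQ^{1/(\kappa+1)}k^{-(2-\kappa)/(\kappa+1)}$. The condition on $\kappa$ then gives $\|a\|_{q'}\le CQ^{1/(\kappa+1)}$. Maximizing $CQ^{1/(\kappa+1)}-LQ$ over $Q\ge0$ proves the claim.

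(b) Apply Lemma 2 with equal gaps and $a_1=\ell=p^{-1/q'}$, so that $\theta=\ell/2$. At least half of the $|g_u|$ are at least $\sin(\ell/4)\ge\ell/5$. Hence $\|g\|_{q'}\ge1/10$. Choose $\beta^*$ in the unit $\ell_q$ ball with $g^T\beta^*=\|g\|_{q'}$. Since $S_u\le p\ell$,

$$\sum_{u<p}S_u\,\omega(\delta_u)\le p^2\ell\,L(2\ell/p)^\kappa=2^\kappa L\,p^{2-\kappa-(\kappa+1)/q'}\to0.\qquad\square$$

### 7.5 Proof of Theorem 4

*Step 1: the graph.* The graph has no cycle of length at most $2m$, because the last edge of such a cycle would have been rejected. Suppose a subgraph had minimum degree at least $3$. The nonbacktracking walks of length at most $m$ from one of its vertices would have distinct endpoints. That would give at least $1+3(2^m-1)>p$ vertices, which is impossible.

We can therefore delete the vertices one at a time, each having degree at most $2$ when it is deleted. Call the first deleted endpoint of an edge its *tail*. Each vertex is the tail of at most two edges, so there are at most $2p$ edges.

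To remove the signs, let $V=\{\pm\mathbf x_1,\dots,\pm\mathbf x_p\}$. Regard $\beta$ as the odd function $\beta(\pm\mathbf x_j)=\pm\beta_j$ on $V$. A kept pair gives two edges, $\{\mathbf x_i,s_{ij}\mathbf x_j\}$ and its negative. Both have length $d_{ij}\le1/K$ and conductance

$$c=\frac{\lambda_2w_{ij}}p=\frac{h^2\min(N_i,N_j)}{12K^2d_{ij}^2}.$$

Each point of $V$ is again the tail of at most two edges. For functions on $V$, define

$$\mathcal E(f,\phi)=\sum_{\text{edges }\{v,v'\}}c\,\{f(v)-f(v')\}\{\phi(v)-\phi(v')\},\qquad\mathcal E(f)=\mathcal E(f,f).$$

Then $\mathcal E(\beta)=2\lambda_2J(\beta)$.

*Step 2: local averages.* For $z\in V$, put

$$\chi_z(v)=e^{-K\|v-z\|},\qquad N_z=\sum_v\chi_z(v),\qquad\pi_z=\chi_z/N_z.$$

Thus $N_{\pm\mathbf x_i}=N_i\ge1$. The triangle inequality gives

$$N_v\,\chi_z(v)\le N_z.\tag{13}$$

On an edge of length $d$ with tail $v$, we have $|\chi_z(v')-\chi_z(v)|\le(e-1)Kd\,\chi_z(v)$, because $Kd\le1$. Since $(e-1)^2<3$, the contribution of this edge to $\mathcal E(\chi_z)$ is at most

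$$\tfrac14h^2N_v\,\chi_z(v)^2\le\tfrac14h^2N_z\,\chi_z(v).$$

Summing over tails gives

$$\mathcal E(\pi_z)\le h^2/2.\tag{14}$$

Let $\bar z=\sum_v\pi_z(v)v$. The entropy of $\pi_z$ is at most $\log(2p)$, so

$$\|\bar z-z\|\le\sum_v\pi_z(v)\|v-z\|=\frac1K\sum_v\pi_z(v)\log\frac1{N_z\pi_z(v)}\le h.\tag{15}$$

*Step 3: prediction.* The odd function $f_z(v)=\pi_z(v)-\pi_z(-v)$ defines a coefficient vector with $\|f_z\|_1\le1$ and $\mathbf Xf_z=\bar z$. By (14), $\mathcal E(f_z)\le2h^2$, so $\lambda_2J(f_z)\le h^2$. Put $\beta^\circ=\sum_k\beta^*_kf_{\mathbf x_k}$. Since $\sqrt J$ is a seminorm,

$$\|\beta^\circ\|_1\le R,\qquad\|\mathbf X(\beta^\circ-\beta^*)\|\le hR,\qquad\lambda_2J(\beta^\circ)\le h^2R^2.$$

Compare $\hat\beta$ with $\beta^\circ$ in (3), and use $2\epsilon^T\mathbf X(\hat\beta-\beta^\circ)\le\frac12\lambda_1(\|\hat\beta\|_1+R)$. This gives

$$\|\mathbf X(\hat\beta-\beta^*)\|^2+\tfrac12\lambda_1\|\hat\beta\|_1+\lambda_2J(\hat\beta)\le\tfrac72h^2R^2.$$

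The first two bounds of the theorem follow, and so does $\mathcal E(\hat\beta)\le8h^2R^2$. By (14) and the Cauchy–Schwarz inequality,

$$\sum_{\text{edges}}c\,|\hat\beta(v)-\hat\beta(v')|\,|\pi_z(v)-\pi_z(v')|\le2h^2R=2\lambda_1.\tag{16}$$

*Step 4: residual correlations.* Let $\mathbf r=\mathbf y-\mathbf X\hat\beta$. The optimality conditions for (3) state that, for all $v\in V$,

$$\sum_{v'\sim v}c\,\{\hat\beta(v)-\hat\beta(v')\}=v^T\mathbf r-\tfrac12\lambda_1\xi(v),\qquad|\xi(v)|\le1.$$

Multiplying by any function $\phi$ and summing gives

$$\mathcal E(\hat\beta,\phi)=\sum_v\phi(v)\{v^T\mathbf r-\tfrac12\lambda_1\xi(v)\}.\tag{17}$$

With $\phi=\pi_z$, (16) and (17) yield $\bar z^T\mathbf r\le\frac52\lambda_1$. By (15),

$$(z-\bar z)^T\mathbf r=(z-\bar z)^T\epsilon+(z-\bar z)^T\mathbf X(\beta^*-\hat\beta)\le\tfrac12\lambda_1+2h^2R=\tfrac52\lambda_1.$$

Hence $z^T\mathbf r\le5\lambda_1$ for every $z\in V$.

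*Step 5: one edge.* We test (17) against a cutoff restricted to a level set, a device from elliptic regularity theory (Gilbarg and Trudinger, 1983). Let $\{z,z'\}$ be an edge of length $d$ and conductance $c$, with $\Delta=\hat\beta(z)-\hat\beta(z')>0$. Put

$$U=\{v:\hat\beta(v)\ge\hat\beta(z)\},\qquad\phi=\pi_z1_U.$$

By Step 4, the right side of (17) is at most $\frac{11}2\lambda_1$.

On the left side, the edges inside $U$ contribute at least $-2\lambda_1$, by (16). Edges outside $U$ contribute nothing. Every edge leaving $U$ contributes a nonnegative amount, and $\{z,z'\}$ contributes $c\Delta/N_z$. Therefore $c\Delta\le\frac{15}2\lambda_1N_z$.

By (13), $\min(N_z,N_{z'})\ge N_z/e$. Substituting the values of $c$ and $\lambda_1$,

$$\Delta\le90e\,K^2Rd^2\le245\,K^2Rd^2.\tag{18}$$

*Step 6: all pairs.* If $d_{ij}>1/K$, then $|\hat\beta_i-s_{ij}\hat\beta_j|\le7R\le7K^2Rd_{ij}^2$, which implies (9).

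Otherwise $i$ and $j$ are joined by at most $2m-1$ kept edges, each of length at most $d_{ij}$. Lift this path to $V$, starting at $\mathbf x_i$. If it ended at $-s_{ij}\mathbf x_j$, the triangle inequality would give

$$2=\|2\mathbf x_j\|\le2m\,d_{ij}\le2m/K.$$

This is false, because $K\ge2\log(2p)>m$. So the path ends at $s_{ij}\mathbf x_j$. Summing (18) along it gives $|\hat\beta_i-s_{ij}\hat\beta_j|\le490\,mK^2Rd_{ij}^2$, which is (9). □

### 7.6 Proof of Theorem 5

Let $V$ consist of the $2p$ labelled points $\pm\mathbf x_j$. Give a step from $v$ to $v'$ the cost $\omega(\|v-v'\|)$. Fix $k$, and let $U=\{v:\|v-\mathbf x_k\|<h\}$. The set $U$ is disjoint from $-U$, so $|U|\le p$.

Let $D(v)$ be the least cost of a path from $v$ to $V\setminus U$. Then $D$ vanishes outside $U$, and $|D(v)-D(v')|\le\omega(\|v-v'\|)$.

Take a simple optimal path $\mathbf x_k=v_1,\dots,v_{l+1}$ with only its last point outside $U$, so that $l\le p$. Its step lengths $\delta_u$ sum to at least $h>\Lambda_p(\omega)$. By the definition of $\Lambda_p$,

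$$Z:=\sum_vD(v)\ge\sum_{t\le l}D(v_t)=\sum_{u\le l}u\,\omega(\delta_u)>1.$$

Define column $k$ of $\mathbf F$ by $F_{jk}=\{D(\mathbf x_j)-D(-\mathbf x_j)\}/Z$. It has $\ell_1$ norm $1$ and is supported on $\{j:d_{jk}<h\}$. Its fitted vector is an average of points of $U$, and so lies within $h$ of $\mathbf x_k$.

The sets $U$ and $-U$ are at distance at least $2-2h>\sqrt2$. Hence the pair $\mathbf x_i,s_{ij}\mathbf x_j$ cannot meet both of them. It follows that $|F_{ik}-s_{ij}F_{jk}|\le\omega(d_{ij})/Z\le\omega(d_{ij})$. Summing over $k$ with coefficients $\tilde\beta_k$ proves every claim. □

### 7.7 Proof of Theorem 6

(a) The right derivative $P'_+$ is monotone, so it has a finite derivative at some point $b$. For small $t>0$, put $g_1=P'_+(b+t)/2$ and $g_2=P'_+(b)/2$. Take predictors with $\|\mathbf x_1-\mathbf x_2\|=t$, and choose $\mathbf r$ in their span with $\mathbf x_k^T\mathbf r=g_k$. Then

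$$\|\mathbf r\|^2=\frac{(g_1-g_2)^2}{t^2}+\frac{(g_1+g_2)^2}{4-t^2},$$

which stays bounded as $t\to0$. For $\mathbf y=(b+t)\mathbf x_1+b\mathbf x_2+\mathbf r$, the vector $(b+t,b)$ satisfies the optimality conditions. The minimizer is unique because $\mathbf X$ has full column rank.

(b) Let $\mathbf x_4=\dots=\mathbf x_p$ have correlation $1/2$ with $\mathbf x_3$, and let $\mathbf x_1,\mathbf x_2$ be orthogonal to all of these predictors. Problem (3) then splits into two blocks.

An error of at most $1/4$ forces $|\hat\beta_3-1|\le0.3$ and $|\sum_{j\ge4}\hat\beta_j|\le0.3$. Since the copies have equal coefficients, $\hat\beta_3-\hat\beta_j\ge0.4$ for $j\ge4$. The minimum of (3) is at most $\|\mathbf y\|^2=2$, so $\lambda_1$ and $\lambda_2$ are bounded in $p$.

The fusion coefficient $\lambda_2w_{12}/p$ of the first block therefore tends to zero. Along any subsequence with $\lambda_1\to\lambda$, the pair $(\hat\beta_1,\hat\beta_2)$ converges to the unique lasso solution $((1-\lambda/2)_+,0)$. The error bound forces its first entry to be at least $3/4$. □

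### 7.8 Proof of Theorem 7

By the rearrangement inequality, $\Omega$ is the maximum over permutations $\pi$ of the norms $(\sum_k\pi(k)^{-\tau}|\beta_k|^{1+\tau})^{1/(1+\tau)}$. Hence it is a norm, and $\Omega\le\|\cdot\|_1$. Its subgradients at $\hat\beta\ne0$ are the convex combinations of the vectors

$$\zeta_k=\operatorname{sgn}(\hat\beta_k)\Big(\frac{|\hat\beta_k|}{\pi(k)\,\Omega(\hat\beta)}\Big)^\tau,$$

where $\pi$ ranks the $|\hat\beta_k|$ in decreasing order.

After changing signs and exchanging $i$ and $j$ if necessary, we may assume $s_{ij}=1$, $\hat\beta_i=B$ and $\Delta=\hat\beta_i-\hat\beta_j>0$. The rank $u=\pi(i)$ is at most $M/B$, so $\zeta_i\ge(B/M)^{2\tau}$.

If $\hat\beta_j\ge0$, then $\zeta_j\le x^\tau\zeta_i$ with $x=u\hat\beta_j/\{(u+1)B\}$. Moreover,

$$1-x^\tau\ge\tau(1-x)\ge\tau\max\{1/(u+1),\ \Delta/B\}.$$

If $\hat\beta_j<0$, then $\zeta_j<0$ and $\Delta\le2B$. In either case,

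$$\zeta_i-\zeta_j\ge\frac\tau2\Big(\frac BM\Big)^{2\tau}\max\Big\{\frac BM,\frac\Delta B\Big\},$$

and the same bound holds for convex combinations.

Subtract the optimality conditions for coordinates $i$ and $j$. The $\ell_1$ subgradients contribute a nonnegative amount, and $\|\mathbf y-\mathbf X\hat\beta\|\le\|\mathbf y\|$. Therefore

$$T_{ij}\ge(B/M)^{2\tau}\max\{B/M,\ \Delta/B\}.$$

The second entry of the maximum gives the relative bound. The first gives $B/M\le T_{ij}^{1/(1+2\tau)}$, and so

$$\Delta/M\le T_{ij}(B/M)^{1-2\tau}\le T_{ij}^{2/(1+2\tau)}.$$

Finally, if $\lambda\ge4\|\mathbf X^T\epsilon\|_\infty$, comparison with $\beta^*$ gives $\|\mathbf X(\hat\beta-\beta^*)\|^2+\frac12\lambda M\le\frac52\lambda\|\beta^*\|_1$. □
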